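# Domain Alignment Makes ReLU Networks Individually Fair. And three domains are enough.

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation alignment constrains the distribution of learned features, whereas individual fairness (IF) constrains their value at every input. Mukherjee, Petersen, Yurochkin and Sun showed that, in a factor model, the first implies the second for *linear* representations. We prove this implication for ReLU networks of every width and depth when the population is a finite Gaussian mixture. In particular, (i) a network whose output has the same law at three values of a scalar protected attribute is exactly invariant to that attribute, and (ii) two domains suffice, under explicit conditions, for almost all mixing proportions. For an $r$-dimensional attribute, $r+2$ suitably placed values suffice, and this number is optimal. The networks need not be injective or generic, and no reconstruction constraint is imposed. The corresponding statement for smooth representations is false, even with infinitely many domains.

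## 1 Introduction

Many domain adaptation (DA) methods train a representation $\Phi$ so that $\Phi(X)$ has the same distribution in every domain [3]. When the domains are demographic groups, this is a group fairness constraint. Individual fairness [2] asks for much more: comparable inputs must receive comparable outputs, pair by pair.

Mukherjee *et al.* [1] connected the two requirements. They consider the factor model $X=AU+bZ+\epsilon$, with relevant attributes $U$, a binary protected attribute $Z$ and noise $\epsilon$. They show that a linear $\Phi$ that aligns the two groups satisfies $\Phi b=0$. Alignment therefore enforces IF without a fair metric or paired examples. Their experiments, however, use ReLU networks, which the theorem does not cover. This raises two questions:

1. Does alignment force a deep network to be individually fair?
2. If so, must the number of domains grow with the size of the network?

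As an example, let $X=Z+\epsilon$ be a test score with Gaussian noise. The two-unit network $|x-\frac12|$ has the same law in the groups $Z=0$ and $Z=1$, yet changing a person's group almost surely changes their representation. A third group, $Z=2$, exposes this network. One might expect a larger network to hide from three groups, a still larger one from four, and so on. We show that this does not happen. Our contributions are:

1. For every finite Gaussian mixture population, alignment at three values of a scalar attribute is *equivalent* to IF, simultaneously for all ReLU networks. We give a geometric criterion for vector attributes and determine the optimal number of attribute values (Theorem 2.3 and Proposition 2.6).
2. For a fixed architecture, approximate alignment implies approximate IF, at a polynomial rate for networks without biases (Theorem 2.5).
3. Two domains suffice for almost every subpopulation shift over a sufficiently rich attribute. They also suffice in the binary setting of [1], for almost all mixture weights, under a condition on the means (Section 3).

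All proofs are in the appendices. Appendix C gives further background.

## 2 Enforcing Individual Fairness by Aligning Three Domains

We write the factor model as
$$X=W+BZ,\qquad W=AU+\epsilon, \tag{2.1}$$
where $B\in\mathbb R^{p\times r}$ has full column rank. Its range $S$ is the **sensitive subspace**, which the learner does not know. In domain $e\in\{1,\dots,m\}$, the attribute $Z$ has a finitely supported law $\nu_e$ and is independent of $W$. The law of $W$ is the same in all domains. A domain is **pure** if $\nu_e$ is a point mass.

Following [2, 4], we call $\Phi:\mathbb R^p\to\mathbb R^q$ **individually fair** if, for some $L$ and all $x,x'$,
$$\|\Phi(x)-\Phi(x')\|\le L\,\operatorname{dist}(x-x',S). \tag{2.2}$$

A continuous map is **continuous piecewise affine (CPA)** if $\mathbb R^p$ is a finite union of polyhedra on each of which the map is affine. Networks built from affine layers, ReLU, leaky ReLU, max pooling and skip connections are CPA. We write $f_\#P$ for the law of $f(X)$ when $X\sim P$.

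### 2.1 Warm Up: The One-Dimensional Setting

Let $X\sim\mathcal N(z,1)$, and let $f:\mathbb R\to\mathbb R$ be a nonconstant CPA function. Choose an open interval in the range of $f$ that avoids the values of $f$ at its breakpoints. On this interval, the density of $f(X)$ is the sum of the densities of $\mathcal N(\ell_j(z),a_j^2)$, where $\ell_j(x)=a_jx+c_j$ runs over the pieces that cross the interval.

If two such sums agree on an interval, they agree on $\mathbb R$ by analyticity. Comparing second moments shows that $\sum_j\ell_j(z)^2$ is the same in all aligned domains. This function of $z$ is strictly convex, so at most two values of $z$ can be aligned.

The continuation step is the one used in [5, 6]. It needs locally invertible pieces, whereas a fair representation must discard information. In higher dimensions, each Gaussian density is multiplied by the probability of a polyhedral fiber. These factors depend on both the output value and $z$, and could compensate for the shift. We must rule this out.

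### 2.2 The General Setting

We first state our assumptions on the population and the domains.

**Assumption 2.1.** $W\sim\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,\Sigma_k)$, with $K$ finite, $\pi_k>0$ and $\Sigma_k\succ0$.

This holds, for instance, if $\epsilon$ is a nondegenerate Gaussian and $U$ is an independent variable that is finitely supported or a finite Gaussian mixture. There is no restriction on $K$, and no separation or genericity condition.

**Assumption 2.2.** There is no nonzero matrix $M$ and vector $c$ for which $\mathbb E_{\nu_e}\|MZ-c\|^2$ is the same for all $e$.

For pure domains, this says that the attribute values do not lie on a common, possibly degenerate, ellipsoidal cylinder.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, the following are equivalent for every CPA map $\Phi:\mathbb R^p\to\mathbb R^q$.*

1. *(Alignment) Each coordinate of $\Phi(X)$ has the same law in the $m$ domains.*
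2. *(Invariance) $\Phi(x+s)=\Phi(x)$ for all $x\in\mathbb R^p$ and $s\in S$.*
3. *(Individual fairness) Inequality (2.2) holds, with $L$ the Euclidean Lipschitz constant of $\Phi$.*
4. *(Domain generalization) $\Phi(W+BZ)=\Phi(W)$ almost surely for every random vector $Z$, whatever its law and its dependence on $W$.*

By part 4, a predictor built on $\Phi$ has the same risk in all domains that share the joint law of $W$ and the label. This includes domains in which $Z$ is far outside its training range or is correlated with the label.

**Example: domains that satisfy Assumption 2.2.**

- *Any three distinct values of a scalar attribute.* A strictly convex function of one variable takes no value three times.
- *The $r+1$ vertices of a simplex in $\mathbb R^r$ and one interior point.* By strict convexity of the squared norm, equal values would force $M$ to map all vertices to one point, so $M=0$.
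- *Two domains with the same mean of $Z$ and $\operatorname{Cov}_{\nu_2}Z\succ\operatorname{Cov}_{\nu_1}Z$.* The two expectations differ by $\operatorname{tr}\big(M(\operatorname{Cov}_{\nu_2}Z-\operatorname{Cov}_{\nu_1}Z)M^\top\big)>0$.

*Proof Sketch of Theorem 2.3.* Let $f$ be a coordinate of $\Phi$. We replace the sum in Section 2.1 by
$$Q(\mu,\Sigma)=\mathbb E_{X\sim\mathcal N(\mu,\Sigma)}\Big[\big(f(X)+\nabla f(X)^\top(\mu-X)\big)^2\Big]. \tag{2.3}$$
This is the mean square of the active affine piece, evaluated at the center of the Gaussian.

First, the distribution function of $f(X)$ is locally a combination of iterated integrals of Gaussian densities. These are linearly independent, which lets us recover $Q$ from the law of $f(X)$.

Second, when every covariance is multiplied by $\sigma^2$, the coefficients of these iterated integrals solve a homogeneous linear differential equation in $\sigma$. This step uses the continuity of $f$. Alignment at one noise level therefore implies alignment at all noise levels.

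Finally, let $\sigma\to\infty$. If $f$ is not invariant, the leading term of $Q(\mu+Bz,\sigma^2\Sigma)-Q(\mu,\sigma^2\Sigma)$ has the form $\|Mz-c\|^2-\|c\|^2$ with $M\neq0$. This contradicts Assumption 2.2. ∎

**Remark 2.4.** Suppose we observe $G(W+BZ)$ for an unknown CPA generator $G$, which need not be injective. Applying Theorem 2.3 to $\Phi\circ G$ shows that $\Phi(G(w+Bz))$ does not depend on $z$ for any aligned CPA map $\Phi$. Thus the attribute may act nonlinearly on the observed features.

We close by comparing Theorem 2.3 with other guarantees for distribution matching. There are three main differences.

1. The results of [1, 7] concern linear representations. Ahuja *et al.* [8] treat polynomial mixing under a reconstruction constraint. For general mixing, they exclude a parametric class of maps using a number of domains that grows with its covering number. Our number of domains is independent of the network.
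2. Content–style identification theorems [9–11] assume that events involving the style have different probabilities in some two domains. This assumption fails in the Gaussian factor model, by Proposition 2.6(b) below.
3. The identifiability theorems of [5, 6] for piecewise affine images of Gaussian mixtures require weak injectivity or invertible pieces. Here every piece may have a kernel, and the output may be a single number.

### 2.3 Extension to Approximate Alignment

Fix a ReLU architecture $\Phi_\theta$ with parameters in a compact box $\Theta$. Let $\Delta(\theta)$ be the largest maximum mean discrepancy (MMD) [24], for the kernel $e^{-\|y-y'\|^2}$, between the laws of $\Phi_\theta(X)$ in two of the domains. We measure unfairness by
$$\operatorname{Unf}_\rho(\theta)=\max\big\{\|\Phi_\theta(x+s)-\Phi_\theta(x)\|:\ s\in S,\ \|x\|\le\rho,\ \|s\|\le\rho\big\}.$$

**Theorem 2.5.** *Suppose Assumptions 2.1 and 2.2 hold.*

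1. *For all $\rho,\eta>0$ there is $\delta>0$ such that $\Delta(\theta)\le\delta$ implies $\operatorname{Unf}_\rho(\theta)\le\eta$.*
2. *If the architecture has no biases, there are $C,\gamma>0$ such that $\operatorname{Unf}_\rho(\theta)\le C\rho\,\Delta(\theta)^\gamma$ for all $\theta\in\Theta$ and $\rho>0$.*

Thus a quantity that can be estimated from unpaired samples controls a worst case over individuals. The constants depend on the architecture, the box and the data model, and we do not compute them.

### 2.4 Sharpness

**Proposition 2.6.**

(a) *If $W$ is Gaussian, any $r+1$ or fewer pure domains are aligned by a two-unit ReLU network that is not individually fair.*

(b) *Let $W\sim\mathcal N(0,I_3)$ and $B=e_1$. The maps $\operatorname{sign}(x_1)x_2$ and $x_2\cos x_1+x_3\sin x_1$ have the same law in every domain.*

(c) *Let $A=I_2$, $B=e_1$ and $\epsilon\sim\mathcal N(0,I_2)$. There is a bounded $U$, independent of $\epsilon$, for which $x_2+(1-|x_1|)_+$ aligns the pure domains $z=-1,0,1$.*

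By (a), $r+2$ is the least number of pure domains that works for all populations in Assumption 2.1. By (b), neither continuity nor piecewise affinity can be dropped. By (c), Gaussian noise alone cannot replace Assumption 2.1.

## 3 Individual Fairness via Two Domains

DA methods are usually run with one source and one target. The example in the introduction shows that this can fail. We now identify two settings in which failure requires exceptional mixing proportions.

The first is subpopulation shift, in which both domains contain the same groups in different proportions. The learner needs no group labels.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and let $z_1,\dots,z_n$ be attribute values whose point masses satisfy Assumption 2.2. For Lebesgue-almost every pair $(\nu_1,\nu_2)$ of distributions on these values, every CPA map that aligns the two domains is individually fair.*

The second is the binary setting of [1], with source $W+b$, target $W$ and $S=\mathbb Rb$.

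**Theorem 3.2.** *For each $K$ there is a null subset of the probability simplex with the following property. Let $W\sim\sum_{k=1}^K\pi_k\mathcal N(\mu_k,\Sigma)$, with $\Sigma\succ0$ and $\pi$ outside this subset. Suppose that no polynomial $P$ of degree at most two with $b^\top\nabla P\equiv1$ vanishes at all the $\mu_k$. Then every CPA map with $\Phi(W+b)\overset{\mathscr L}{=}\Phi(W)$ is individually fair.*

The condition on the means says that they do not lie on the graph of a quadratic function over $b^\perp$. It holds whenever two means differ by a nonzero multiple of $b$. Such a quadratic has $p(p+1)/2$ coefficients, so the condition also holds for almost all means once $K>p(p+1)/2$.

**Remark 3.3.** Both hypotheses play a role. If $b\notin\operatorname{span}\{\mu_k-\mu_l\}$, take $a$ orthogonal to this span with $a^\top b\ne0$. Then $|a^\top(x-\mu_1-b/2)|$ is aligned and unfair for all weights.

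Equal weights fail for *every* choice of distinct means. Let $\psi(x)=(\eta-\|x\|_1)_+$ and $f(x)=\sum_l\psi(x-\mu_l-b/2)$, with $\eta$ so small that the supports are disjoint. For $y\ge0$ and $\xi\sim\mathcal N(0,\Sigma)$, the probabilities of $\{f>y\}$ in the two domains are
$$K^{-1}\sum_{k,l}\Pr\big(\psi(\xi+\mu_k-\mu_l\pm b/2)>y\big).$$
They coincide, as we see by exchanging $k$ with $l$ and $\xi$ with $-\xi$.

## 4 Conclusion

In the Gaussian mixture factor model, aligning three groups enforces individual fairness for every ReLU network. This extends the link between DA and IF found in [1] to the architectures used in its experiments, with one additional domain.

Two questions remain open. We do not characterize all the configurations of domains that suffice when $r\ge2$. We also do not know whether the polynomial rate in Theorem 2.5 holds for networks with biases.

## A Proofs of the Main Results

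### A.1 Proof of Theorem 2.3

We use two auxiliary lemmas, proved in Appendix B. In both, $f:\mathbb R^p\to\mathbb R$ is CPA, $Q$ is given by (2.3), and all covariances are positive definite.

**Lemma A.1.** *If $\sum_{i=1}^n c_i\,f_\#\mathcal N(\mu_i,\Sigma_i)=0$ for real numbers $c_i$, then $\sum_i c_i\,Q(\mu_i,\sigma^2\Sigma_i)=0$ for every $\sigma>0$.*

**Lemma A.2.** *Suppose $f$ is not invariant under translations by $S$. There are an integer $d$ and a nonempty finite family $(\ell_C)_{C\in\mathcal T}$ of affine functions, with gradients $a_C\notin S^\perp$, such that for every $\Sigma$, $\mu$ and $s\in S$,*
$$\lim_{\sigma\to\infty}\sigma^{p-d}\big[Q(\mu+s,\sigma^2\Sigma)-Q(\mu,\sigma^2\Sigma)\big]=\sum_{C\in\mathcal T}\Big[\lambda_C(a_C^\top s)^2+\big(2\lambda_C\ell_C(\mu)+\kappa_C(\mu)\big)a_C^\top s\Big]. \tag{A.1}$$
*Here $\lambda_C>0$, and $\kappa_C$ is an $S$-invariant polynomial of degree at most two. Both may depend on $\Sigma$.*

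*1 ⇒ 2.* Suppose a coordinate $f$ of $\Phi$ is not invariant. In each domain, $X$ is a finite Gaussian mixture. Applying Lemma A.1 to the difference of two domains shows that
$$\mathbb E_{\nu_e}\sum_k\pi_k\big[Q(\mu_k+BZ,\sigma^2\Sigma_k)-Q(\mu_k,\sigma^2\Sigma_k)\big]$$
does not depend on $e$. Multiply by $\sigma^{p-d}$ and let $\sigma\to\infty$. By Lemma A.2,
$$\mathbb E_{\nu_e}\sum_{C\in\mathcal T}\big[\bar\lambda_C(a_C^\top BZ)^2+\bar\kappa_C\,a_C^\top BZ\big]$$
does not depend on $e$, for some constants $\bar\lambda_C>0$ and $\bar\kappa_C$. Let $M$ have rows $\bar\lambda_C^{1/2}a_C^\top B\neq0$, and let $c$ have entries $-\bar\kappa_C/(2\bar\lambda_C^{1/2})$. The last display equals $\mathbb E_{\nu_e}\|MZ-c\|^2-\|c\|^2$, contradicting Assumption 2.2.

*2 ⇔ 3.* A CPA map is Lipschitz. Under part 2,
$$\|\Phi(x)-\Phi(x')\|=\|\Phi(x)-\Phi(x'+s)\|\le L\|x-x'-s\|$$
for all $s\in S$, which gives (2.2). Conversely, take $x'=x+s$ in (2.2).

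The implications 2 ⇒ 4 ⇒ 1 are immediate. ∎

### A.2 Proof of Theorem 2.5

Both $\Delta$ and $\operatorname{Unf}_\rho$ are continuous on $\Theta$. The Gaussian MMD vanishes only for equal laws, so Theorem 2.3 gives $\{\Delta=0\}\subset\{\operatorname{Unf}_\rho=0\}$. Part 1 follows by compactness.

For part 2, homogeneity gives $\operatorname{Unf}_\rho=\rho\operatorname{Unf}_1$. We use the Łojasiewicz inequality [16, Theorem 6.4]: if $F,G$ are continuous subanalytic functions on a compact set and $\{F=0\}\subset\{G=0\}$, then $|G|\le C|F|^\gamma$ for some $C,\gamma>0$. The function $\operatorname{Unf}_1$ is semialgebraic. It remains to show that $\Delta$ is subanalytic.

The map $\Phi_\theta$ is linear on the chambers of a central hyperplane arrangement whose size is bounded in terms of the architecture. Add the coordinate hyperplanes and triangulate the chambers. This covers $\mathbb R^p$ by boundedly many cones $V_i\mathbb R_+^p$ with disjoint interiors. The columns of each $V_i$ are unit vectors in a common orthant, and $\Phi_\theta(V_it)=L_it$ for $t\ge0$, with $L_i$ uniformly bounded. Pad the list with degenerate cones so that its length is fixed.

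These conditions on $(\theta,V,L)$ are semialgebraic. By semialgebraic choice, we may take $(V,L)$ to be a semialgebraic function of $\theta$. If $\psi$ is the difference of the densities of $X$ in two domains, their squared MMD is
$$\sum_{i,j}|\det V_i\det V_j|\int_{\mathbb R_+^{2p}}e^{-\|L_it-L_jt'\|^2}\psi(V_it)\,\psi(V_jt')\,dt\,dt'.$$
We have $\|V_it\|\ge\|t\|$ for $t\ge0$. Hence the holomorphic extension of the integrand is bounded by $C'e^{-c'(\|t\|^2+\|t'\|^2)}$ on a complex neighborhood of the compact set of admissible matrices. Each integral is therefore analytic on that neighborhood. Composing with the bounded semialgebraic map $\theta\mapsto(V,L)$ shows that $\Delta$ is subanalytic. ∎

### A.3 Proof of Proposition 2.6

(a) There are $\beta\ne0$ and $c$ such that $|\beta^\top z_e-c|$ does not depend on $e$. Indeed, either the points lie in a hyperplane, or they form a simplex and we can prescribe the values $1,-1,\dots,-1$. Choose $a$ with $B^\top a=\beta$. By the symmetry of the Gaussian, $|a^\top(x-\mathbb EW)-c|$ is aligned. It is not $S$-invariant.

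(b) Conditionally on $X_1$, both outputs are standard normal.

(c) Let $\chi_t=\chi_{-t}$ be the law of $(1-|t+\epsilon_1|)_+$, and let $T_t(y)=\chi_t((y,\infty))$. Put
$$H=T_0-T_1,\qquad \tilde H=\tfrac12(T_2+T_4)-T_3.$$
Both vanish outside $[0,1)$. On $[0,1)$ we have $T_t(y)=\int_{y-1}^{1-y}\phi(t+u)\,du$, where $\phi$ is the standard normal density. There $H>0$ because $\phi$ is symmetric and strictly unimodal, and $\tilde H>0$ because $\phi$ is strictly convex on $[1,\infty)$.

Give $U$ the law proportional to
$$\delta_0\otimes\tilde H(u)\,du+\tfrac12(\delta_3+\delta_{-3})\otimes H(u)\,du.$$
Up to the normalizing constant and convolution with the law of $\epsilon_2$, the output has density $\tilde H*\chi_0+H*\chi_3$ at $z=0$. At $z=\pm1$ it has density $\tilde H*\chi_1+H*\frac12(\chi_2+\chi_4)$. Since $\chi_t=-T_t'$ as distributions, the difference is $-\tilde H*H'+H*\tilde H'=0$. ∎

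### A.4 Proofs of Theorems 3.1 and 3.2

We need one more auxiliary lemma.

**Lemma A.3.** *Fix $n$. As $p$, the scalar CPA function $f$ and the nondegenerate Gaussians $\mathcal N_1,\dots,\mathcal N_n$ vary, the space $\{c\in\mathbb R^n:\sum_ic_if_\#\mathcal N_i=0\}$ ranges over a countable family of subspaces.*

*Proof of Theorem 3.1.* Let $P_i$ be the law of $W+Bz_i$. For a scalar CPA function $f$, let
$$\mathcal R_f=\Big\{t:\sum_it_if_\#P_i=0\Big\}\subset\mathcal H=\Big\{t:\sum_it_i=0\Big\}.$$
The space $\mathcal R_f$ is the preimage, under $t\mapsto(t_i\pi_k)_{i,k}$, of a space in Lemma A.3. It therefore ranges over a countable family.

Exclude the pairs for which $\nu_1-\nu_2$ lies in some $\mathcal R_f\ne\mathcal H$. They form a null set. For any other pair, an aligned coordinate $f$ has $\mathcal R_f=\mathcal H$. It then aligns all $n$ pure domains, and Theorem 2.3 applies. ∎

*Proof of Theorem 3.2.* By Lemma A.3, the spaces
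$$\Big\{c\in\mathbb R^K:\ \sum_kc_k\big[f_\#\mathcal N(\mu_k+b,\Sigma)-f_\#\mathcal N(\mu_k,\Sigma)\big]=0\Big\}$$
form a countable family depending only on $K$. Exclude the weights $\pi$ that lie in a proper subspace from this family. For any other $\pi$, an aligned coordinate $f$ satisfies $f_\#\mathcal N(\mu_k+b,\Sigma)=f_\#\mathcal N(\mu_k,\Sigma)$ for every $k$.

Suppose $f$ is not invariant, and let $P(\mu)$ be the right side of (A.1) with $s=b$. By Lemma A.1, $P(\mu_k)=0$ for all $k$. But $P$ has degree at most two, and
$$b^\top\nabla P\equiv2\sum_C\lambda_C(a_C^\top b)^2>0.$$
After rescaling $P$, this contradicts the hypothesis. ∎

## B Proofs of the Auxiliary Lemmas

### B.1 Linear relations among orthant functions

A **letter** is an affine function $g(y)=uy+v$ with $u>0$. An **orthant function** of order $n$ is
$$O(y)=\Pr\big(\xi_1\le h_1(y),\dots,\xi_n\le h_n(y)\big),\qquad\xi\sim\mathcal N(0,R),$$
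where the $h_i$ are letters and $R$ is a nonsingular correlation matrix. The constant $1$ is the orthant function of order zero.

Let $\ell_j$ be the distinct affine pieces of a scalar CPA function $f$, with gradients $a_j$. Put $H_j=\mathbf 1\{\ell_j(x)\le y\}$.

**Lemma B.1.** *There is a finite set $Y$, containing the values of the constant pieces, such that the following holds on each component $I$ of $\mathbb R\setminus Y$. For $y\in I$, the hyperplanes $\{\ell_j=y\}$ with $a_j\neq0$ are distinct. Moreover, there are integers $n_J$, indexed by the sets $J$ for which $(a_j)_{j\in J}$ is linearly independent, such that*
$$\mathbf 1\{f(x)\le y\}=\sum_Jn_J\prod_{j\in J}H_j \tag{B.1}$$
*for all $y\in I$ and all $x$ outside these hyperplanes.*

*Proof.* Two distinct nonconstant pieces share the level set $\{\ell=y\}$ for at most one $y$. Put these values, and those of the constant pieces, in $Y$.

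By [14], $f$ is a maximum of minima of its pieces. Hence $\mathbf 1\{f\le y\}$ is a multilinear polynomial in the $H_j$ with integer coefficients. We remove the dependent monomials using the relations of [15].

For each minimal dependent set $J$, fix a relation $\sum_{j\in J}\eta_ja_j=0$ with all $\eta_j\ne0$. The sum $\sum_{j\in J}\eta_j(\ell_j(x)-y)$ is an affine function of $y$ alone. If it has exactly one zero, add that zero to $Y$.

After possibly replacing $\eta$ by $-\eta$, this sum is nonnegative on $I$. Its terms cannot all be negative, so
$$\prod_{\eta_j>0}H_j\prod_{\eta_j<0}(1-H_j)=0.$$
This expresses $\prod_{j\in J}H_j$ as an integer combination of monomials of lower degree. Repeated substitution gives (B.1). ∎

For $X\sim\mathcal N(\mu,\Sigma)$, it follows that on $I$,
$$\Pr(f(X)\le y)=\sum_Jn_JO^J(y). \tag{B.2}$$
Here $O^J$ is the orthant function with the correlation matrix of $(a_j^\top X)_{j\in J}$ and the letters
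$$h_j(y)=\frac{y-\ell_j(\mu)}{(a_j^\top\Sigma a_j)^{1/2}}. \tag{B.3}$$

Next we introduce iterated integrals. For a letter $g$, put $\omega_g=g'\phi(g)$. For words $w$ in the letters, define
$$\Lambda_\emptyset=1,\qquad\Lambda_{gw}(y)=\int_0^y\omega_g(t)\Lambda_w(t)\,dt.$$
These are entire functions. Let $\mathcal V$ be their real span.

**Lemma B.2.** *The functions $\Lambda_w$ are linearly independent.*

*Proof.* Fix finitely many letters. We apply [12, Theorem 1] to the algebra of meromorphic functions on $\mathbb C$. It states that the iterated integrals are linearly independent over a differential subfield $\mathcal C$ containing the $\omega_g$, provided that
$$F\in\mathcal C,\quad F'=\sum_g c_g\omega_g,\quad c_g\in\mathbb C\quad\Longrightarrow\quad\text{all }c_g=0. \tag{B.4}$$

We check (B.4) by Liouville's classical argument. The polynomials $q_g=(g(0)^2-g^2)/2$ are distinct. Take a $\mathbb Z$-basis $q_1,\dots,q_N$ of the additive group they generate. Set $t_i=e^{q_i}$ and $\mathcal C=\mathbb C(y,t_1,\dots,t_N)$.

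The ratio of two distinct monomials in the $t_i$ tends to $0$ or $\infty$ faster than any power of $y$ as $y\to+\infty$. So the $t_i$ are algebraically independent over $\mathbb C(y)$. Thus $\mathcal C$ embeds in the Laurent series field $\mathbb C(y)((t_1))\cdots((t_N))$, where differentiation acts term by term.

Let $F_g\in\mathbb C(y)$ be the coefficient of the monomial $e^{q_g}$ in $F$. Then
$$F_g'-gg'F_g=c_g\,g'\phi(g(0)),$$
and the right side is constant. A pole of $F_g$ would give a pole on the left. A nonzero polynomial $F_g$ would give a left side of positive degree. Hence $F_g=0$ and $c_g=0$. ∎

Define a linear map $D_g$ on $\mathcal V$ by $D_g\Lambda_{gw}=\Lambda_w$, and $D_g\Lambda_w=0$ if $w$ does not begin with $g$. Then $F'=\sum_g\omega_gD_gF$. This decomposition is unique:
$$G_g\in\mathcal V,\quad\sum_g\omega_gG_g=0\text{ on an interval}\quad\Longrightarrow\quad\text{all }G_g=0. \tag{B.5}$$
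To see this, continue analytically, integrate from $0$ and apply Lemma B.2.

For an orthant function $O$, a set $T$ of indices and $j\notin T$, define
$$h_{j|T}=\frac{h_j-\mathbb E[\xi_j\mid\xi_T=h_T]}{\operatorname{Var}(\xi_j\mid\xi_T)^{1/2}},\qquad O_T=\Pr(\xi_j\le h_j\text{ for all }j\notin T\mid\xi_T=h_T).$$
Each $h_{j|T}$ is affine in $y$, with a slope that may be positive, negative or zero. The chain rule gives
$$O_T'=\sum_{j\notin T}h_{j|T}'\,\phi(h_{j|T})\,O_{T\cup\{j\}}.$$
By downward induction on $T$, every $O_T$ lies in $\mathcal V$. It involves only words of length at most $n$ in the letters of the form $\pm h_{j|T'}$. By (B.5),
$$D_gO=\sum_{i:\,h_i=g}O_i,\qquad D_kO_i=\sum_{j:\,h_{j|i}=k}O_{ij}-\sum_{j:\,h_{j|i}=-k}O_{ij}. \tag{B.6}$$

The **pattern** of a finite list of orthant functions records the signs of the slopes of all their functions $h_{j|T}$. It also records which pairs of these functions, across the whole list, are equal or opposite.

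**Lemma B.3.** *Let $O^1,\dots,O^N$ be orthant functions whose letters and correlation matrices depend in a $C^1$ manner on a parameter $\tau$ in an interval. If their pattern is constant, then the space $\{c:\sum_lc_lO^l\equiv0\}$ does not depend on $\tau$.*

*Proof.* Since the pattern is constant, the letters $\pm h_{j|T}$ form finitely many $C^1$ paths that never meet. A dot denotes $\partial_\tau$. Put $\alpha(g,k)=\arctan(k'/g')$. We claim that $F=\sum_lc_lO^l$, with $c$ fixed, satisfies
$$\dot F=\sum_g\dot g\,\phi(g)\,D_gF-\sum_{g,k}\dot\alpha(g,k)\,\phi(g)\phi(k)\,D_kD_gF. \tag{B.7}$$

By linearity, it suffices to consider one orthant function $O$. Write $R_{ij}=\cos\vartheta_{ij}$ with $\vartheta_{ij}\in(0,\pi)$. Plackett's identity [13] states that $\partial O/\partial R_{ij}=\partial^2O/\partial h_i\partial h_j$. The latter derivative equals $\Omega_{ij}/\sin\vartheta_{ij}$, where
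$$\Omega_{ij}=\phi(h_i)\,\phi(h_{j|i})\,O_{ij}=\Omega_{ji}.$$
Consequently,
$$\dot O=\sum_i\dot h_i\,\phi(h_i)\,O_i-\sum_{i<j}\dot\vartheta_{ij}\,\Omega_{ij}. \tag{B.8}$$

Write $u_i=h_i'$ and $\vartheta=\vartheta_{ij}$, so that $h_{j|i}'=(u_j-u_i\cos\vartheta)/\sin\vartheta$. Direct multiplication gives
$$(u_i+\mathrm i\,h'_{j|i})(u_j+\mathrm i\,h'_{i|j})=e^{\mathrm i\vartheta}\,\frac{|u_j-u_ie^{\mathrm i\vartheta}|^2}{\sin^2\vartheta}.$$
Both factors on the left have positive real part. Taking arguments, we obtain
$$\vartheta_{ij}=\alpha_{ij}+\alpha_{ji},\qquad\alpha_{ij}=\arctan(h'_{j|i}/u_i).$$

The last sum in (B.8) therefore equals $\sum_{i\ne j}\dot\alpha_{ij}\Omega_{ij}$. If $h_{j|i}$ has slope zero, it does so for all $\tau$, and its term vanishes. Otherwise $h_{j|i}=\pm k$ for a letter $k$, and $\alpha_{ij}=\pm\alpha(h_i,k)$ with the same sign. Now (B.6) turns (B.8) into (B.7).

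Expand $F=\sum_w\zeta_w(\tau)\Lambda_w$ over the finitely many words of length at most the largest order. Fix $\tau_0$. By Lemma B.2, there are points $y_l$ for which the square matrix $(\Lambda_w(y_l))$ is invertible near $\tau_0$. Hence $\zeta$ is $C^1$ there.

By (B.7), the right side of
$$\sum_w\dot\zeta_w\Lambda_w=\dot F-\sum_w\zeta_w\dot\Lambda_w$$
is linear in $\zeta$, with coefficients continuous in $\tau$. Evaluating at the $y_l$ gives $\dot\zeta=\mathcal A(\tau)\zeta$ for a continuous matrix $\mathcal A$. By uniqueness for linear differential equations, the closed set $\{\tau:\zeta(\tau)=0\}$ is also open. It is therefore empty or the whole interval. ∎

### B.2 Proof of Lemma A.1

**Changing the noise level.** On each interval $I$ of Lemma B.1, the hypothesis and (B.2) give a linear relation among orthant functions. It extends to $\mathbb R$ by analyticity.

Multiplying all covariances by $\sigma^2$ leaves the correlations unchanged and divides every $h_{j|T}$ by $\sigma$. The pattern is constant, so Lemma B.3 preserves the relation. Distribution functions are determined by their values outside the finite set $Y$. Hence
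$$\sum_ic_i\,f_\#\mathcal N(\mu_i,\sigma^2\Sigma_i)=0\qquad\text{for all }\sigma>0.$$
It now suffices to prove the conclusion at $\sigma=1$.

**Recovering $Q$.** Let $X_i\sim\mathcal N(\mu_i,\Sigma_i)$ and $P_j=\{f=\ell_j\}$. The sets $P_j$ overlap in null sets, so
$$Q(\mu_i,\Sigma_i)=\sum_j\ell_j(\mu_i)^2\Pr(X_i\in P_j).$$
The constant pieces contribute $\sum_{y\in Y}y^2\Pr(f(X_i)=y)$. By hypothesis, these contributions cancel when summed with the weights $c_i$.

For a nonconstant piece, let $h_{ij}$ be the letter (B.3) for $X_i$. Then
$$\Pr(X_i\in P_j,\ f(X_i)\in dy)=\omega_{h_{ij}}(y)\,G_{ij}(y)\,dy,\qquad G_{ij}(y)=\Pr(X_i\in P_j\mid\ell_j(X_i)=y).$$

We claim that $G_{ij}$ agrees on $I$ with an element of $\mathcal V$. Take $y\in I$, and take $x$ on the hyperplane $\{\ell_j=y\}$ but on none of the others. If $x\in P_j$, then $f=\ell_j$ near $x$ by continuity. Otherwise $f(x)\ne y$, and $\mathbf 1\{f\le y\}$ is constant near $x$. Comparing the jumps of the two sides of (B.1) across the hyperplane gives
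$$\mathbf 1_{P_j}(x)=\sum_{J\ni j}n_J\prod_{k\in J\setminus\{j\}}H_k.$$
This holds almost everywhere on the hyperplane. Its conditional expectation is a combination of functions of the form $O_T$, which proves the claim.

The hypothesis gives $\sum_{i,j}c_i\,\omega_{h_{ij}}G_{ij}=0$ on $I$. By (B.5), for each letter $g$,
$$\sum_{(i,j):\,h_{ij}=g}c_i\,\omega_{h_{ij}}G_{ij}=0\quad\text{on }I.$$
The number $\ell_j(\mu_i)$ is the zero of $h_{ij}$, so it is the same for all terms of this sum. Multiply by its square, sum over $g$, integrate over $I$ and sum over the intervals. This shows that the contributions of the nonconstant pieces also cancel. ∎

### B.3 Proof of Lemma A.2

Fix $\Sigma$, and let $\varphi_{\mu,\sigma}$ be the density of $\mathcal N(\mu,\sigma^2\Sigma)$.

**The mass of one polyhedron.** Let $P$ be a nonempty polyhedron whose recession cone $\Gamma$ has dimension $d_P$. Integrating against Lebesgue measure on the affine hull of $P$, we claim that
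$$\sigma^{p-d_P}\int_P\varphi_{\mu,\sigma}\longrightarrow\lambda_P\in(0,\infty)\qquad(\sigma\to\infty), \tag{B.9}$$
where $\lambda_P$ does not depend on $\mu$. Moreover, the left side is bounded for $\sigma\ge1$ and $\mu$ in a bounded set.

Let $L=\operatorname{span}\Gamma$. Since $P$ is the sum of a polytope and $\Gamma$, its projection $\bar P$ onto $L^\perp$ is a polytope. For $u\in\bar P$, the fiber $\{v\in L:u+v\in P\}$ contains a translate of $\Gamma$ and lies within a bounded distance of $\Gamma$. Therefore $\mathbf 1_P(u+\sigma v)\to\mathbf 1_\Gamma(v)$ for almost every $v\in L$.

After the substitution $x=u+\sigma v$, the left side of (B.9) becomes
$$\int_{\bar P}\int_L\mathbf 1_P(u+\sigma v)\,\varphi_{0,1}\big(v+(u-\mu)/\sigma\big)\,dv\,du.$$
Dominated convergence gives both claims, with $\lambda_P=\operatorname{vol}(\bar P)\int_\Gamma\varphi_{0,1}$. Volumes here are relative, and a point has volume one.

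**The cells.** Take a hyperplane arrangement such that $f$ equals an affine function $\ell_C$, with gradient $a_C$, on each closed chamber $C$. Call $C$ *fair* if $a_C\perp S$, and *unfair* otherwise. Since $f$ is continuous and not invariant, an unfair cell exists.

Let $d$ be the largest $d_C$ among unfair cells, and let $\mathcal T$ be the set of unfair cells that attain it. Neither depends on $\Sigma$. We have
$$Q(\mu,\sigma^2\Sigma)=\sum_C\ell_C(\mu)^2\int_C\varphi_{\mu,\sigma}.$$
By (B.9), the contribution of the unfair cells to the limit in (A.1) is
$$\sum_{C\in\mathcal T}\lambda_C\big[\ell_C(\mu+s)^2-\ell_C(\mu)^2\big].$$
This accounts for every term of (A.1) except those containing $\kappa_C$.

For a fair cell, $\ell_C(\mu+s)=\ell_C(\mu)$. By the divergence theorem, the fair cells contribute
$$-\sigma^{p-d}\sum_{C\text{ fair}}\ \sum_{F\text{ facet of }C}\ell_C(\mu)^2\,(n_{C,F}^\top s)\int_0^1\!\!\int_F\varphi_{\mu+ts,\sigma}\,dt, \tag{B.10}$$
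where $n_{C,F}$ is the outer unit normal.

Let $C'$ be the cell on the other side of $F$. If $\ell_{C'}=\ell_C$, the two terms for $F$ cancel. Otherwise, continuity of $f$ gives
$$n_{C,F}=\pm\frac{a_{C'}-a_C}{\|a_{C'}-a_C\|},$$
so $n_{C,F}^\top s$ is a constant multiple of $a_{C'}^\top s$. This vanishes if $C'$ is fair.

If $C'$ is unfair, then $d_F\le d_{C'}\le d$, and $d_F=d$ forces $C'\in\mathcal T$. By (B.9), the expression (B.10) therefore converges to
$$\sum_{C'\in\mathcal T}\kappa_{C'}(\mu)\,a_{C'}^\top s,$$
where each $\kappa_{C'}$ is a linear combination of the polynomials $\ell_C^2$ with $C$ fair. These polynomials are $S$-invariant and have degree at most two. ∎

### B.4 Proof of Lemma A.3

Fix the length of a list of orthant functions and their orders. Their letters and correlation matrices range over a semialgebraic set, and the coefficients of the $h_{j|T}$ are semialgebraic functions on it. The patterns partition this set into finitely many semialgebraic parts.

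Every semialgebraic set is a finite union of smooth submanifolds diffeomorphic to open cubes [17, Proposition 2.9.10]. Apply this to each part. Any two points of one submanifold are joined by a $C^1$ path within it, so Lemma B.3 shows that the space of linear relations is constant there. Over all lengths and orders, only countably many relation spaces occur.

By (B.2), $\sum_ic_if_\#\mathcal N_i=0$ holds exactly when, for each of finitely many intervals $I$, the vector $(c_in_J)_{i,J}$ lies in the corresponding relation space. The space in the lemma is thus a finite intersection of preimages of relation spaces under integer matrices. There are countably many such intersections. ∎

## C Background on Alignment and Invariance

Edwards and Storkey [21] treat protected groups as domains in order to obtain demographic parity. Dwork *et al.* [2] point out that parity generally gives no guarantee to individuals, and Zhao *et al.* [22] show that alignment generally gives no guarantee of transfer. For nonlinear invariant risk minimization, Arjovsky [23] obtains a guarantee with a number of environments that scales with the number of parameters.

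In statistical terms, an aligned representation is an ancillary statistic. Theorem 2.3 says that a CPA statistic that is ancillary for three collinear shifts of a finite Gaussian mixture is invariant along that line. Non-invariant ancillaries such as those in Proposition 2.6(b) follow classical constructions [18, 19].

Differential equations for Gaussian probabilities of polyhedra go back to Schläfli and Plackett [13]; see also [20]. Lemma B.3 combines them with the independence criterion of [12]. The use of a convex quadratic to obstruct three collinear points parallels the argument that Euclidean Ramsey sets are spherical [25].
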